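# A Sharp Data Threshold for Byzantine Attacks on Clustered Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for Byzantine-robust clustered Federated Learning contain a floor of order $\alpha/(p\sqrt n)$, where $\alpha$ is the fraction of Byzantine machines, $p$ is the fraction of machines in the smallest cluster, and $n$ is the local sample size. We determine how much genuine data attackers need in order to create this floor. For Gaussian mean estimation with a random parameter, $m$ machines, high dimension $d$ and $\alpha<p$, the threshold is
$$s^*=\frac{2nd\log m}{\log^2\frac{p}{p-\alpha}}$$
samples from the attacked cluster. Above it, no algorithm avoids the floor. Below it, one round of communication attains the rate of the attack-free problem with known clusters, up to a factor $m^{o(1)}$. The constant is exact when $m$ is superpolynomial in $d$ with $\log m=d^{o(1)}$, and exact up to a factor $1-1/K$ when $m=d^K$. For general strongly convex losses and attackers with sufficiently limited knowledge, we give a polynomial-time algorithm that has no error floor, needs no initialization, and tolerates a Byzantine majority.

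## 1 Introduction

In Federated Learning, a center trains models on data that stay on many worker machines. Some workers may be Byzantine and send arbitrary messages. The normal workers may also form clusters with different learning tasks. The two difficulties compound, because all attackers can pose as members of the smallest cluster.

Tao, Yang and Kulkarni (2023) analyze this situation. Given a good initialization and $\alpha<p/8$, their trimmed-mean algorithm has error $\tilde O\big(\frac{\alpha d}{p\sqrt n}+\frac{d}{\sqrt{pmn}}\big)$. They leave open the dimension dependence, the initialization and a lower bound. The first term does not decrease with $m$, and some such floor is unavoidable against attackers who know the true parameter (Yin et al., 2018).

In a clustered system, that knowledge cannot be taken for granted. A fake client, or a hijacked member of another cluster, owns no data from the cluster it attacks. In the experiments of Tao et al., the true parameters are random and the attackers draw their own parameters independently. Identities are cheap to create, but imitating a cluster requires learning it first. How well must the attackers learn it?

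In this work, we show that the answer is all-or-nothing. Let $\rho$ be the error with which the attackers know the parameter, and let $\sigma^2$ be the noise variance. For $\alpha<p$, the floor disappears at
$$\rho\approx\frac{\sigma}{\sqrt n}\cdot\frac{\log\frac p{p-\alpha}}{\sqrt{2\log m}} .$$
At this accuracy the attackers can already forge a local data set within total variation distance $o(1)$ of a genuine one. No test can recognize an individual forgery, yet the collective effect of the forgeries can be removed. For $\alpha>p$, the floor disappears exactly when $\rho\sqrt n/\sigma\to\infty$. We also give an efficient algorithm for general losses which, for fixed $p$ and $\alpha$, works within logarithmic factors of these thresholds.

## 2 Related work

**Robust clustering in Federated Learning:** Ghosh et al. (2019) cluster local estimates once and then train robustly. Ghosh et al. (2020) alternate clustering and training. Tao et al. (2023) combine the second scheme with the aggregation rules of Yin et al. (2018). The robust guarantees in this line concern omniscient attackers and have an error floor.

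**Robust estimation:** The floor comes from a two-point argument for Huber contamination (Chen et al., 2018; Yin et al., 2018; see also Zhu et al., 2023). With a majority of outliers one can output a list of candidates, again with non-vanishing error (Charikar et al., 2017; Diakonikolas et al., 2020). Consistency is possible if the outliers must be shifted Gaussians (Diakonikolas et al., 2025). We restrict what the attackers know and leave the form of their messages free.

**Adversaries with limited knowledge:** Cao and Gong (2022) study fake-client attacks empirically. The word *myopic* comes from coding theory, where a jammer with a sufficiently noisy view is no stronger than a blind one (Dey et al., 2019). Our model is also a smoothed analysis in the sense of Spielman and Teng (2004). Axelrod et al. (2020) ask when a data set can be enlarged without detection, whereas we ask when forgeries can cause estimation error.

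Our efficient algorithm borrows spectral filtering from Diakonikolas et al. (2016), and products of independent local averages from work such as Kong et al. (2020).

## 3 Problem formulation

There are $m$ worker machines and one center. The normal machines form clusters $S_1^*,\dots,S_k^*$, each of size at least $pm$. The remaining machines, at most $\alpha m$ of them, are Byzantine. A machine in $S_j^*$ holds $n$ i.i.d. points from $\mathcal D_j^*$. Let $\Theta\subseteq\mathbb R^d$ be closed and convex with $0\in\Theta$, and put
$$F^j(\theta)=\mathbb E_{z\sim\mathcal D_j^*}f(\theta;z),\qquad \theta_j^*=\arg\min_{\Theta}F^j,\qquad \Delta=\min_{j\ne j'}\|\theta_j^*-\theta_{j'}^*\|.$$
The center knows the scalar parameters of the problem and returns a model $\hat\theta_i$ to each machine $i$. We measure failure by
$$\mathcal R(\gamma)=\max_{j\in[k]}\ \mathbb E\,\frac{\#\{i\in S_j^*:\|\hat\theta_i-\theta_j^*\|>\gamma\}}{|S_j^*|}.$$

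The distributions are random. Let $\mathcal K$ denote everything the attackers know initially, including the partition and their own randomness.

**Definition 3.1** (Myopic attack). An attack is *$\rho$-myopic* if the first-round Byzantine messages are functions of $\mathcal K$, and for every $j$
$$\nabla F^j(0)=b_j+\rho\,g_j/\sqrt d,$$
where $g_j\sim\mathcal N(0,I_d)$ is independent of $(b_j,\mathcal K,(\mathcal D_l^*)_{l\ne j})$. The data of normal machines are drawn after all these variables.

The attackers collude, know the algorithm, and have unlimited computing power. After the first round they may learn everything except data points not yet used. The center does not know $b_j$. By splitting $g_j$, a $\rho$-myopic attack is also $\rho'$-myopic for every $\rho'<\rho$.

Our first example is Gaussian mean estimation, with $\mathcal D_j^*=\mathcal N(\theta_j^*,\sigma^2I_d)$, $f(\theta;z)=\frac12\|\theta-z\|^2$ and $\Theta=\mathbb R^d$. Here $\nabla F^j(0)=-\theta_j^*$. In the *$s$-sample model*, the parameters $\theta_j^*\sim\mathcal N(\bar\theta_j,\tau^2I_d/d)$ are independent, and the attackers own $s$ additional samples from each cluster. By the Gaussian posterior formula, every attack is then $\rho$-myopic with
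$$\rho^{-2}=\tau^{-2}+s/(\sigma^2d).\tag{1}$$

A second example is the linear model with $\mathcal N(0,I_d)$ covariates, $\mathcal N(0,\sigma^2)$ noise and half the squared loss. Again $\nabla F^j(0)=-\theta_j^*$. Conditionally on the attackers' design matrices, (1) holds with $s$ replaced by their largest squared operator norm.

Throughout, $\ell=\log m$, $\Phi$ is the standard normal distribution function, and $\tilde O$ hides powers of $\ell$. For $\alpha<p$ we put $\Lambda=\log\frac p{p-\alpha}$.

## 4 Algorithms

The first algorithm treats Gaussian means and is defined through a game. A *point* is a triple $x=(x^1,x^2,x^3)$ of vectors in $\mathbb R^d$, with average $\bar x$. Under $P_\nu$, the three vectors are independent $\mathcal N(\nu,3I_d)$, so $\bar x\sim\mathcal N(\nu,I_d)$. Halfspaces always refer to $\bar x$. The constant $\kappa$ below is fixed in Assumption 5.1.

**Definition 4.1** (State). A state $\omega=(c,B,B^\circ)$ consists of a vector $c$ with $\|c\|\le2m^\kappa$, a set $B$ of at most $(1-p)m$ points, and a subset $B^\circ\subseteq B$. It is *separated* if $|B^\circ|\le\alpha m$ and $B\setminus B^\circ$ is covered by $k$ halfspaces $\{\langle v,\bar x-c\rangle\ge2\sqrt\ell\}$ with $\|v\|=1$.

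Here $c$ is the attackers' guess for one cluster, $B$ holds the messages from outside that cluster, and $B^\circ$ holds the Byzantine ones.

**Definition 4.2** (Estimation game). An opponent chooses a law of $\omega$ under which $B$ has a density given its size. Nature draws $g\sim\mathcal N(0,I_d)$ and sets $\mu=c+rg/\sqrt d$. It then draws $A=\{x_1,\dots,x_N\}$ i.i.d. from $P_\mu$, where $N=m-|B|$. A randomized rule sees $Y=(x_1,A\cup B)$ and outputs an element of a fixed $1/m$-net $\mathcal G$ of the ball of radius $3m^\kappa$. It wins if the output is within $\gamma_0$ of $\mu$.

Appendix A.1 specifies $r$ and $\gamma_0$, and shows that some rule $\psi$ maximizes the worst-case winning probability.

> **Algorithm 1** (One-round minimax estimator)
> 1. Machine $i$ sends $y_i$, its sample mean multiplied by $\sqrt n/\sigma$.
> 2. The center draws independent $w_i^0,\dots,w_i^3\sim\mathcal N(0,I_d)$ and, for $b=1,2,3$, sets
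> $$x_i^b=\frac{y_i+w_i^0/\sqrt d}{\sqrt{1+1/d}}+\sqrt3\Big(w_i^b-\frac{w_i^1+w_i^2+w_i^3}3\Big).$$
> 3. It returns $\hat\theta_i=\sigma\sqrt{(1+1/d)/n}\;\psi(x_i,\{x_1,\dots,x_m\})$.

The second algorithm treats general losses. It uses $r=\ell^2/\sqrt p$, $\Gamma=\sqrt{md/p}$ and $\beta=\ell^{C_0}\sqrt{d/(pm)}$, where $C_0$ is a large absolute constant. For a set $S$ of machines, let $\bar x_S$ be the average of $(x_i^1+x_i^2)/2$ over $S$. Let $W_S(y)$ be the symmetric part of $\sum_{i\in S}(x_i^1-y)(x_i^2-y)^\top$. Define the score
$$\mathrm{sc}_i(v,a)=\sum_{b=1,2}\langle v,x_i^b-a\rangle^2\,\mathbf 1\{|\langle v,x_i^b-a\rangle|\ge r/10\}.$$

> **Algorithm 2** (Screen, then train)
> 1. Machine $i$ takes three disjoint blocks of $n_0=\lfloor n/6\rfloor$ data points. For each block $b$ it sends $x_i^b=\frac1{\sigma\sqrt{n_0}}\sum_{z\in\text{block }b}\nabla f(0;z)$.
> 2. The center computes a list $\mathcal L$ of candidate means from $\{x_i^1\}$, using Lemma C.2. It assigns machine $i$ to the candidate $a(i)$ nearest to $x_i^3$.
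> 3. For each $a\in\mathcal L$, start from $S=\{i:\max_{b=1,2}\|x_i^b-a\|\le C_0\ell\sqrt d+r\}$ and repeat the following.
>    - Compute a unit eigenvector for the largest eigenvalue of each of $W_S(a)$ and $W_S(\bar x_S)$.
>    - If one of them, $v$, has $\sum_{i\in S}\mathrm{sc}_i(v,a)>\Gamma$, delete one machine with probability proportional to its score. Otherwise stop and set $S_a=S$.
> 4. In each group $S_a$, run $T$ steps of projected gradient descent from $0$ with step size $1/L_F$. Each machine uses $\lfloor n/(2T)\rfloor$ fresh points per step. Aggregate the reported gradients $G_i$ by one of two rules.
>    - **Option I:** the coordinate-wise $\beta$-trimmed mean.
>    - **Option II:** a minimizer over $y$ of $\sup_{\|v\|=1}|\langle v,y\rangle-\operatorname{trmean}_\beta\{\langle v,G_i\rangle\}|$.
> 5. Machine $i$ receives the model of the group $S_{a(i)}$.

## 5 Theoretical guarantees

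### 5.1 Threshold analysis

This subsection concerns Gaussian mean estimation. "With high probability" means with probability $1-o(1)$.

**Assumption 5.1.** The numbers $k$, $p$, $\alpha>0$, $\kappa\ge1$ and $\eta\in(0,1)$ are fixed, and $d\to\infty$. We have $m\ge d^{1+1/\kappa}$ and $\log m=d^{o(1)}$. With high probability, $\max_j\sqrt n\|\theta_j^*\|/\sigma\le m^\kappa$.

For a sufficiently large constant $C$, let
$$\gamma^*=\sigma\sqrt{\frac d{mn}}\ (\log m)^{C\log m/\log d}.$$
The last factor is $m^{o(1)}$, and it is polylogarithmic when $m$ is polynomial in $d$. Up to this factor, $\gamma^*$ is the minimax rate with known clusters and no attackers.

**Theorem 5.2.** *Suppose Assumption 5.1 holds. Against every $\rho$-myopic attack, Algorithm 1 satisfies $\mathcal R(\gamma^*)\to0$ in each of the following cases.*

*(i) We have $\alpha<p$, $\Delta\ge5\sigma\sqrt{\ell/n}$ with high probability, and*
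$$\frac{\rho\sqrt n}\sigma\ge\frac{(1+\eta)\Lambda}{\sqrt{2\log(m/d)}}.$$

*(ii) We have $\rho\sqrt n/\sigma\to\infty$, with no condition on $\alpha$ or $\Delta$.*

We prove this theorem in Appendix A. The main difficulty is that the messages are arbitrary and the attackers' guess is hidden. The proof repeatedly adds a fresh cluster and removes a cluster drawn from the posterior. This process is reversible, so every message that ever moves is a true Gaussian sample in one of the two directions of time. Messages that never move cancel from the analysis.

**Theorem 5.3.** *Consider the $s$-sample model with any prior means, under Assumption 5.1. Put $r=\rho\sqrt n/\sigma$ and suppose $n\tau^2/\sigma^2\ge r^2+1$. Suppose also that $k\ge2$ and $kp+\alpha<1$, or that $k=1$ and $p+\alpha=1$. There are a random partition and an attack such that the following holds for every algorithm, with any number of rounds.*

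*(i) If $\alpha<p$ and $r\le(1-\eta)\Lambda/\sqrt{2\log m}$, then $\mathcal R\big(\frac{\eta\alpha\sigma}{12p\sqrt n}\big)\ge0.4$ for large $d$.*

*(ii) If $\alpha>p$ and $r=O(1)$, then $\mathcal R\big(\frac\sigma{3\sqrt n}\big)=\Omega(1)$.*

We prove this theorem in Appendix B. Substituting (1) into the two theorems gives the threshold.

**Corollary 5.4.** *Consider the $s$-sample model under Assumption 5.1, with $\alpha<p$ and $n\tau^2\ge2\sigma^2$. Assume the separation in Theorem 5.2(i) and the condition on $k,p,\alpha$ in Theorem 5.3.*

- *If $s\le(1-\eta)\,2nd\log(m/d)/\Lambda^2$, error $\gamma^*$ is attainable against every attack.*
- *If $s\ge(1+\eta)\,2nd\log m/\Lambda^2$, some attack forces error $\Omega\big(\eta\alpha\sigma/(p\sqrt n)\big)$.*

The corollary also holds for the linear model when $n/d\to\infty$. With high probability, every local design then satisfies $X^\top X=(1\pm o(1))nI_d$. Adding Gaussian noise turns a least-squares estimate into an exact $\mathcal N(\theta_j^*,(1+o(1))\sigma^2I_d/n)$ vector. Conversely, by sufficiency, a regression data set can be simulated from a $\mathcal N(\theta_j^*,(1-o(1))\sigma^2I_d/n)$ vector. The same conversions apply to the attackers' samples, since both thresholds are much larger than $d$.

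### 5.2 Screening analysis

**Assumption 5.5.** The set $\Theta$ has diameter $D$. Each $F^j$ is $\lambda_F$-strongly convex and $L_F$-smooth. For every $j$, every $\theta\in\Theta$ and every unit vector $v$, the variable $\langle v,\nabla f(\theta;z)-\nabla F^j(\theta)\rangle$ has sub-exponential norm at most $\sigma$ under $\mathcal D_j^*$.

**Theorem 5.6.** *There is an absolute constant $C$ with the following property. Suppose $m\ge3$, $C\ell\le d\le pm/\ell^C$ and $n\ge6T$. Suppose the attack is $\rho$-myopic with $\rho\ge4\sigma\ell^2/\sqrt{pn}$. Outside an event of probability $O(T/m)$, if the realized distributions satisfy Assumption 5.5, then for every $j$ and every $i\in S_j^*$:*

*(a) The group $S_{a(i)}$ differs from $S_j^*$ in $\tilde O(\sqrt{pmd})$ machines.*

*(b) With Option I, Algorithm 2 runs in polynomial time and*
$$\|\hat\theta_i-\theta_j^*\|\le\Big(1-\frac{\lambda_F}{L_F}\Big)^TD+\tilde O\Big(\frac{\sigma d\sqrt T}{\lambda_F\sqrt{pmn}}\Big).$$

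*(c) With Option II, the same error bound holds with $\sqrt d$ in place of $d$.*

We prove this theorem in Appendix C. It places no condition on $\alpha$ beyond the one implied by the cluster sizes.

### 5.3 Comparison with existing algorithms

Tao et al. absorb the resampling factor $T$ into $n$. With that convention, Theorem 5.6(b) is their trimmed-mean bound with the term $\alpha d/(p\sqrt n)$ removed. The warm start and the condition $\alpha<p/8$ are removed too. In exchange, we assume myopia in the first round, and a tail bound in every direction instead of every coordinate. Theorem 5.3 shows that some myopia is necessary.

Algorithm 2 fixes its groups before any model is broadcast. Attackers therefore cannot enter a group by learning its parameter during training, as they can when clusters are reassigned at every iteration.

## 6 Limitations and future directions

Algorithm 1 is obtained from a minimax theorem, and we do not know how to reach its threshold in polynomial time. We also make no efficiency claim for Option II. For $m=d^K$, the two bounds of Corollary 5.4 differ by the factor $1-1/K$. Our guarantees are averages over the attackers' uncertainty. They do not cover attackers who capture a constant fraction of the target cluster itself, since such attackers hold more than $s^*$ samples.

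## References

- R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.*, 2010.
- B. Axelrod, S. Garg, V. Sharan, G. Valiant. Sample amplification: increasing dataset size even when learning is impossible. *ICML*, 2020.
- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.
- X. Cao, N. Gong. MPAF: model poisoning attacks to federated learning based on fake clients. *CVPR Workshops*, 2022.
- M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. *STOC*, 2017.
- M. Chen, C. Gao, Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, 2018.
- B. Dey, S. Jaggi, M. Langberg. Sufficiently myopic adversaries are blind. *IEEE Trans. Inf. Theory*, 2019.
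- I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.
- I. Diakonikolas, D. Kane, D. Kongsgaard. List-decodable mean estimation via iterative multi-filtering. arXiv:2006.10715, 2020.
- I. Diakonikolas, G. Iakovidis, D. Kane, T. Pittas. Efficient multivariate robust mean estimation under mean-shift contamination. arXiv:2502.14772, 2025.
- K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA*, 1953.
- A. Ghosh, J. Hong, D. Yin, K. Ramchandran. Robust federated learning in a heterogeneous environment. arXiv:1906.06629, 2019.
- A. Ghosh, J. Chung, D. Yin, K. Ramchandran. An efficient framework for clustered federated learning. *NeurIPS*, 2020.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.
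- D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.
- Z. Tao, K. Yang, S. Kulkarni. Byzantine-robust clustered federated learning. arXiv:2306.00638, 2023.
- D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Byzantine-robust distributed learning: towards optimal statistical rates. *ICML*, 2018.
- B. Zhu et al. Byzantine-robust federated learning with optimal statistical rates. *AISTATS*, 2023.

# Appendix

## A Proof of Theorem 5.2

Put $q=\lceil10\ell/\log d\rceil$. For large $d$ we have $q\le\ell$ and $d^{-q/10}\le1/m$. Also $\ell^q=m^{o(1)}$ and $m/d\ge m^{1/(\kappa+1)}$. A quantity is *negligible* if it is eventually smaller than every fixed power of $1/m$. Both $e^{-\Omega(\ell^2)}$ and $e^{-d^{\Omega(1)}}$ are negligible.

### A.1 Reduction to posterior sampling

In case (i), set $r=(1+\eta/2)\Lambda/\sqrt{2\log(m/d)}$ and restrict the opponent to separated states. In case (ii), set $r=\min\{\rho\sqrt n/(2\sigma),\ell^{1/4}\}$. In both cases $1/\ell\le r\le\ell^{1/4}$ for large $d$. Set $\gamma_0=2\ell^{C'q}\sqrt{d/m}=o(1)$, where $C'$ is a large constant.

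Fix a cluster $j$. Its points in Algorithm 1 are i.i.d. from $P_\mu$, where $\mu=\theta_j^*\sqrt{n/(1+1/d)}/\sigma$. Let $B$ be all the other points and $B^\circ$ the Byzantine ones. By myopia, $\mu=c+rg/\sqrt d$ with $g$ independent of $(c,B,B^\circ)$. The center's noise gives $B$ a density.

With high probability this triple is a state. In case (i) it is also separated with high probability. To see this, take the unit vectors $v$ pointing from $\mu$ to the other cluster means. With high probability no point of another cluster deviates by more than $2\sqrt\ell$ along its vector, and $\|\mu-c\|=o(1)$. Conditioning on these properties of $\omega$ does not change the law of $(g,A)$ given $\omega$. So it suffices to win the game with probability $1-o(1)$ against every opponent.

The law of $Y$ is absolutely continuous and $\mathcal G$ is finite. The rules therefore form a weak\*-compact convex subset of $(L^\infty)^{\mathcal G}$. The winning probability is continuous and affine in the rule, and affine in the opponent's law. By the minimax theorem of Fan (1953), a maximin rule exists and the order of play can be exchanged. We may thus let the rule depend on the opponent.

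Fix any sequence of opponents. Call $\xi=(\omega,g,x_1,\dots,x_N)$ an *explanation* of $Y$. Let $\xi'$ be a conditionally independent copy of $\xi$ given $Y$, and mark its components with primes. The pair $(\xi,\xi')$ is exchangeable, and $A\cup B=A'\cup B'$ consists of $m$ distinct points. The rule outputs the net point nearest to $\mu'$. It remains to prove that
$$\|\mu-\mu'\|\le\gamma_0/2\quad\text{with high probability.}\tag{2}$$

### A.2 A coarse bound

The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Section 5) give, with high probability and for all halfspaces $H$,
$$\big||A\cap H|-NP_\mu(H)\big|=O\big(\sqrt{mP_\mu(H)\,d\ell}+d\ell\big).\tag{3}$$
The same holds for $A'$ and $\mu'$.

**Lemma A.1.** *The distance $\|\mu-\mu'\|$ is bounded in probability.*

*Proof.* Condition on $Z=A\cup B$. Let $\Pi$ be the conditional law of the set $A$, and let $w(x)=\mathbb P(x_1=x\mid Z)$. Since $x_1$ is uniform in $A$,
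$$\mathbb P(A=S,\,A'=S',\,x_1=x\mid Z)=\frac{\Pi(S)\Pi(S')\mathbf 1\{x\in S\cap S'\}}{|S||S'|\,w(x)}.$$
Fix $\delta>0$. The event $w(x_1)\le\delta/m$ has probability at most $\delta$. By the display, so does the event that $w(x_1)>\delta/m$ and $|A\cap A'|\le\delta^2p^2m$. Hence $|A\cap A'|>\delta^2p^2m$ with probability at least $1-2\delta$.

Now apply (3) on the two sides of the hyperplane bisecting $\mu$ and $\mu'$. This gives $|A\cap A'|\le2m\Phi(-\|\mu-\mu'\|/2)+o(m)$, and the lemma follows. ∎

### A.3 Regular sets

Let $\mathcal V$ be a symmetric $1/m$-net of the unit sphere. Both $\mathcal V$ and $\mathcal G$ can be taken of size $e^{O(d\ell)}$. Brackets $[\cdot]$ denote rounding to the appropriate net.

Let $\mathrm{He}_q$ be the monic Hermite polynomial of degree $q$. For jointly Gaussian standard variables $U,U'$ with correlation $\varrho$,
$$\mathbb E\,\mathrm{He}_q(a+U)=a^q,\qquad\mathbb E\,\mathrm{He}_q(a+U)\mathrm{He}_q(b+U')=\sum_{i=0}^q\binom qi^2i!\,\varrho^i(ab)^{q-i}.\tag{4}$$
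Both identities follow from the generating function $e^{ty-t^2/2}$. Define
$$\phi(y)=(2\ell)^{-q}\,\mathrm{He}_q(y/\sqrt3)\,\mathbf 1\{|y|\le\ell\},\qquad\chi_c(x)=\mathbf 1\{\|x^3-c\|^2\le3d+d^{3/5}\}.$$
Since $|\mathrm{He}_q(y)|\le(|y|+\sqrt q)^q$, we have $|\phi|\le1$. By Gaussian concentration, $P_\nu(\chi_c=1)$ is negligible when $\|\nu-c\|>d^{1/3}$, and $P_\nu(\chi_c=0)$ is negligible when $\|\nu-c\|\le\ell$.

Let $\mathcal F$ consist of the functions
$$f(x)=\phi(\langle u,x^1-c\rangle)\;\phi(\langle u',x^2-c'\rangle)\;\operatorname{sgn}\langle e,x^3-a\rangle\;\chi_c(x)\chi_{c'}(x),\tag{5}$$
with $u,u',e\in\mathcal V$ and $c,c',a\in\mathcal G$. Then $\log|\mathcal F|=O(d\ell)$. For $b=1,2$, let $\mathcal F^b(u,c)$ be the subclass whose $b$-th factor has parameters $(u,c)$. Each subclass is closed under negation.

A set $S$ of at most $m$ points is *regular* if the following hold for every $c\in\mathcal G$.

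- **(R1)** For $b=1,2$ and a uniformly random unit vector $u$,
$$\mathbb P_u\Big(\max_{f\in\mathcal F^b([u],c)}\sum_{x\in S}f(x)>\ell^{q+1}\sqrt{md}\Big)\le\frac1d.$$
- **(R2)** After $O(d\ell)$ points are discarded, all $x,y\in S$ with $\chi_c(x)=\chi_c(y)=1$ satisfy $\langle\bar x-c,\bar y-c\rangle=d\,\mathbf 1\{x=y\}+O(d^{5/6})$.

A *stream* is a sequence of at most $m^3$ points in which $x_i$, given the past, has law $P_{\nu_i}$. The centers $\nu_i$ and the decision to stop may depend on the past.

**Lemma A.2.** *With high probability, every subset of a stream with at most $m$ points is regular.*

*Proof.* For a fixed set $E$, the process $\exp\sum_i\big(\mathbf 1\{x_i\in E\}-2P_{\nu_i}(E)\big)$ is a supermartingale. So for any fixed finite family $\mathcal E$, with probability at least $1-m^{-2}$,
$$\#\{i:x_i\in E\}\le2\sum_iP_{\nu_i}(E)+\log(m^2|\mathcal E|)\quad\text{for all }E\in\mathcal E.\tag{6}$$
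Apply this to the sets $\{\chi_c=1\}$. For each $K\le m$, apply it also to the sets
$$\Big\{\frac1K\sum_{l=1}^Kf_l\ge\vartheta_K\Big\},\qquad f_1,\dots,f_K\in\mathcal F,\qquad\vartheta_K=\frac{4\ell^q}{\sqrt K}.$$
The vectors $\bar x_i-\nu_i$ are independent standard Gaussians. With high probability, their Gram matrix is entrywise within $d^{3/5}$ of $dI$. Fix a realization with all these properties, and fix $c\in\mathcal G$. Call $i$ *near* if $\|\nu_i-c\|\le d^{1/3}$.

For (R2), we use one more instance of (6), in which the count and the sum run only over indices that are not near. This is valid because nearness is determined by the past, and a union bound covers all $c$. It shows that $O(d\ell)$ such indices have $\chi_c(x_i)=1$. For near indices, expanding $\bar x_i-c=(\bar x_i-\nu_i)+(\nu_i-c)$ gives (R2).

Suppose (R1) fails for a subset $S$, say with $b=1$. The case $b=2$ is symmetric. There is a set $\mathcal U$ of unit vectors, of measure greater than $1/d$, such that each $u\in\mathcal U$ has some $f_u\in\mathcal F^1([u],c)$ with $\sum_Sf_u>\ell^{q+1}\sqrt{md}$. Put $\bar f=\mathbb E[f_u\mid u\in\mathcal U]$. Then
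$$\sum_{x\in S}\bar f(x)>\ell^{q+1}\sqrt{md}.\tag{7}$$

Fix $K\le m$. Draw $u_1,\dots,u_K$ independently and uniformly from $\mathcal U$, and put $F=\frac1K\sum_lf_{u_l}$. Except with negligible probability:

- $|F(x_i)-\bar f(x_i)|\le\vartheta_K$ for every $i$;
- $|\langle[u_l],[u_{l'}]\rangle|\le d^{-1/10}$ for $l\ne l'$, and $|\langle[u_l],\nu_i-c\rangle|\le d^{-1/10}$ for every $l$ and every near $i$.

The first statement is Hoeffding's inequality. The second follows from $\mathbb P(|\langle u,w\rangle|>d^{-9/20}\|w\|\mid u\in\mathcal U)\le2de^{-d^{1/10}/2}$. Fix such a draw.

We claim that $P_{\nu_i}(F\ge\vartheta_K)$ is negligible for every $i$. If $i$ is not near, this holds because $F$ contains the factor $\chi_c$. If $i$ is near, condition on $(x^2,x^3)$ and remove the truncation from the first factor of each $f_{u_l}$. This changes $F$ only on an event of negligible probability. The result $\tilde F$ is a polynomial of degree at most $q$ in the Gaussian vector $x^1$. By (4) and $4^qq!\le(2\ell)^{2q}$,
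$$\mathbb E\tilde F^2\le1/K+d^{-q/10}\le2/K.$$
Gaussian hypercontractivity states that $\|\tilde F\|_t\le t^{q/2}\|\tilde F\|_2$ for $t\ge2$ (Janson, 1997, Chapter 5). Markov's inequality with $t=\ell^2$ gives $\mathbb P(|\tilde F|\ge\vartheta_K)\le e^{-\ell^2}$. This proves the claim.

By (6), at most $O(Kd\ell)$ stream points have $F\ge\vartheta_K$. Hence at most that many have $\bar f\ge2\vartheta_K$. This holds for every $K\le m$, so
$$\#\{i:\bar f(x_i)\ge y\}=O(\ell^{2q+1}d/y^2)\qquad\text{for }2\vartheta_m\le y\le1.$$
Integrating over $y$,
$$\sum_{x\in S}\bar f(x)\le2m\vartheta_m+\int_0^1\min\{m,\,O(\ell^{2q+1}d/y^2)\}\,dy=O(\ell^{q+1/2}\sqrt{md}).$$
This contradicts (7). ∎

### A.4 A reversible chain of explanations

The set $B$ is arbitrary and need not be regular. The next lemma shows that its irregular part is shared with $B'$.

**Lemma A.3.** *Jointly with $(\xi,\xi')$, one can define a random set $R\subseteq B\cap B'$ with the following properties.*

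*(a) The law of $(g,(\omega,R))$ is within total variation distance $o(1)$ of the product of its two marginals. The same holds for $(g',(\omega',R))$.*

*(b) With high probability, each of $B\setminus R$ and $B'\setminus R$ is a disjoint union of two regular sets.*

*Proof.* Let $J=m^2$ and draw $\omega_0$ from the opponent's law. For $t=1,\dots,J$, draw $(\xi_t,\xi_t')$ from the law of $(\xi,\xi')$ given $\omega=\omega_{t-1}$. Let $\omega_t$ be the state of $\xi_t'$, and write $B_t$ for its point set. Then
$$B_t=(B_{t-1}\cup A_t)\setminus A_t'.$$

By exchangeability, the states form a stationary reversible Markov chain, and every link $(\xi_t,\xi_t')$ has the law of $(\xi,\xi')$. Given the states, the links are independent, and each has the law of $(\xi,\xi')$ given its two end states. Hence the reversed sequence $(\xi_J',\xi_J),\dots,(\xi_1',\xi_1)$ has the same law as the original one. In particular, $A_1,\dots,A_J$ is a stream, and so is $A_J',\dots,A_1'$.

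Let $R=\bigcap_{t=0}^JB_t$. A point of $B_t\setminus R$ is absent at some other time. It therefore enters through some $A_{t'}$ or leaves through some $A'_{t'}$, and so belongs to one of the two streams. Lemma A.2 gives (b) for all links at once.

Let $\mathcal H_t$ be the history through link $t$, and write $\mathsf I$ and $\mathsf H$ for mutual information and entropy. Since $g_t$ is independent of $\mathcal H_{t-1}$,
$$\mathsf I(g_t;\omega_{t-1},R)\le\mathsf I(g_t;R\mid\mathcal H_{t-1})\le\mathsf H(R\mid\mathcal H_{t-1})-\mathsf H(R\mid\mathcal H_t).$$
The right sides sum to at most $m\log2$, because $R\subseteq B_0$. By reversal, $\sum_t\mathsf I(g_t';\omega_t,R)\le m\log2$ as well. For some $t$, both informations are therefore at most $2/m$. Take that link as $(\xi,\xi')$. Pinsker's inequality gives (a). ∎

### A.5 A dichotomy

Write $u=g/\|g\|$ and $u'=g'/\|g'\|$. With high probability, $\|g\|$ and $\|g'\|$ equal $\sqrt d\,(1+O(d^{-1/3}))$. By Lemma A.1, with high probability $\mu,\mu',c,c'$ are within $\sqrt\ell$ of one another.

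**Lemma A.4.** *With high probability, either $\|\mu-\mu'\|\le\gamma_0/2$ or $|\langle u,\mu'-c\rangle|\le1/\ell$.*

*Proof.* We may assume $\|\mu-\mu'\|\ge\sqrt{d/m}$. Let $e$ be the unit vector along $\mu'-\mu$. Take $f$ in (5) with parameters $[u],[c],[u'],[c'],[e]$ and $a=[\mu]$. Both explanations describe the same points, so
$$\sum_{A'}f-\sum_Af=\sum_{B\setminus R}f-\sum_{B'\setminus R}f.$$
The function $f$ lies in both $\mathcal F^1([u],[c])$ and $\mathcal F^2([u'],[c'])$. By Lemma A.3 and (R1), with high probability the right side has absolute value at most $4\ell^{q+1}\sqrt{md}$.

By Hoeffding's inequality and a union bound over $\mathcal F$, the sums on the left are within $O(\sqrt{md\ell})$ of $N'P_{\mu'}f$ and $NP_\mu f$. Thus
$$|N'P_{\mu'}f-NP_\mu f|=O(\ell^{q+1}\sqrt{md}).\tag{8}$$

For $\nu\in\{\mu,\mu'\}$, the truncations and the factors $\chi$ change $P_\nu f$ negligibly, by Cauchy–Schwarz. Independence of $x^1,x^2,x^3$ and (4) then give, up to a negligible term,
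$$P_\nu f=\Big(\frac{\langle[u],\nu-[c]\rangle\,\langle[u'],\nu-[c']\rangle}{12\ell^2}\Big)^q\Big(2\Phi\Big(\frac{\langle[e],\nu-[\mu]\rangle}{\sqrt3}\Big)-1\Big).$$
At $\nu=\mu$ this is $O(1/m)$. At $\nu=\mu'$ we have $\langle[u'],\mu'-[c']\rangle\ge r/2\ge1/(2\ell)$. So if $|\langle u,\mu'-c\rangle|>1/\ell$, then
$$|P_{\mu'}f|\ge\ell^{-O(q)}\min\{1,\|\mu-\mu'\|\}.$$
Since $N'\ge pm$ and $\gamma_0=o(1)$, (8) gives the first alternative when $C'$ is large. ∎

In case (ii), $r\to\infty$, so Lemma A.1 gives $\langle u,\mu'-c\rangle\ge(1-o(1))r-\|\mu-\mu'\|\ge r/2$ with high probability. This excludes the second alternative and proves (2).

### A.6 Counting in the tail

Consider case (i). By exchangeability, it suffices to show that the second alternative and the event $N'\ge N$ occur together with probability $o(1)$. Suppose both occur. Put
$$t=\frac{\sqrt{2\log(m/d)}}{1+\eta/4},\qquad\zeta=\Phi(-t),\qquad H=\{x:\langle g,\bar x-[c]\rangle\le-t\sqrt d\}.$$
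Then $rt$ is a constant strictly larger than $\Lambda$. Also $m\zeta\ge d\,(m/d)^{\Omega(1)}$, so $d\ell=o(m\zeta)$.

We have $P_{\mu'}(H)=\Phi(-t+O(1/\ell))$ and $P_\mu(H)=\Phi(-t-r+O(1/\ell))$. Gaussian tail asymptotics and (3) give
$$|A'\cap H|=(1+o(1))N'\zeta,\qquad|A\cap H|=(e^{-rt}+o(1))N\zeta.\tag{9}$$
The points of $A'\cap H$ that are not in $A$ must come from $B$. We show that $B$ cannot supply enough of them.

With high probability $\|\mu'-c\|\le\ell^{1/4}$. Each of the $k$ halfspaces covering $B\setminus B^\circ$ then has $P_{\mu'}$-probability at most $1/m$. By (3), $|A'\cap(B\setminus B^\circ)|=O(d\ell)$.

The set $A'$ is disjoint from $R$, since $R\subseteq B'$. With high probability every point of $A'$ has $\|x^3-\mu'\|^2\le3d+d^{3/5}/2$, and hence $\chi_{[c]}(x)=1$. Therefore
$$A'\cap B^\circ\subseteq S:=\{x\in B^\circ\setminus R:\chi_{[c]}(x)=1\}.$$
The set $S$ is a function of $(\omega,R)$. By Lemma A.3(a), we may treat $g$ as independent of it.

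By Lemma A.3(b) and (R2), after discarding $O(d\ell)$ points, $S$ splits into two parts with the following property. Within each part, the Gaussian variables $\langle g,\bar x-[c]\rangle/\sqrt d$ have variances $1+O(d^{-1/6})$ and covariances $O(d^{-1/6})$. On $[-\ell,\ell]^2$, the density of any pair is $1+o(1)$ times the standard one, and the mass outside this square is negligible. So a point lies in $H$ with probability $(1+o(1))\zeta$, and a pair with probability $(1+o(1))\zeta^2$. Chebyshev's inequality in each part gives $|S\cap H|\le(\alpha+o(1))m\zeta$ with high probability.

Together with (9), this yields $N'\le e^{-rt}N+\alpha m+o(m)$. Since $N'\ge N\ge pm$, we get $p(1-e^{-rt})\le\alpha+o(1)$. This contradicts $rt>\Lambda$, and (2) follows. ∎

## B Proof of Theorem 5.3

Multiply all vectors by $\sqrt n/\sigma$, and let $\varphi_\nu$ be the density of $\mathcal N(\nu,I_d)$. The attack targets cluster 1. Its mean is $\mu=c+rg/\sqrt d$, where $c$ is the attackers' posterior mean. The vector $c$ is isotropic Gaussian with total variance $n\tau^2/\sigma^2-r^2\ge1$.

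In case (i), put $w=\eta\alpha/(4p)\le\eta\Lambda/4$ and define $\epsilon$ by $1-\epsilon=e^{-(1-\eta/4)\Lambda}$. In case (ii), put $w=\epsilon=1$. In both cases $\epsilon<\alpha/p$.

**The attack.** The attackers draw $c'$ so that $(c,c')$ is an exchangeable Gaussian pair and $c-c'\sim\mathcal N(0,w^2I_d/d)$. They draw a decoy $\mu'=c'+rg'/\sqrt d$ with a fresh Gaussian $g'$. The pairs $(c,\mu)$ and $(c',\mu')$ are exchangeable. Define
$$h=(1-\epsilon)\,\frac{\min(\varphi_c,\varphi_{c'})}{\int\min(\varphi_c,\varphi_{c'})}.$$
Each Byzantine machine draws a sample mean from the density proportional to $(\varphi_{\mu'}-h)_+$. It completes this to a data set with the usual Gaussian residuals, and then follows the protocol.

**The partition.** Each of the first $\lfloor(p+\alpha)m\rfloor$ machines is independently Byzantine with probability $\epsilon/(1+\epsilon)$, and otherwise belongs to cluster 1. The remaining machines are split evenly among the other clusters. Since $\epsilon<\alpha/p$, the size constraints fail with exponentially small probability. On that event, use any valid partition.

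**Analysis.** With high probability,
$$\|c-c'\|\sim w,\qquad\|\mu-c\|\sim\|\mu'-c'\|\sim r,\qquad\|\mu-\mu'\|^2\sim w^2+2r^2.$$
This event is symmetric in the two pairs, and we work on it. We claim that $\int(h-\varphi_{\mu'})_+=o(1/m)$.

In case (ii), $h=0$. In case (i), $\int\min(\varphi_c,\varphi_{c'})=2\Phi(-\|c-c'\|/2)\ge e^{-w}$, so $h\le e^{-(1-\eta/2)\Lambda}\varphi_{c'}$. Under $\varphi_{c'}$, the variable $\log(\varphi_{\mu'}/\varphi_{c'})$ is $\mathcal N(-\tilde r^2/2,\tilde r^2)$ with $\tilde r\sim r$. Hence
$$\int(h-\varphi_{\mu'})_+\le\Phi\Big(-(1-o(1))\frac{1-\eta/2}{1-\eta}\sqrt{2\log m}\Big)=o(1/m).$$

So, given the two pairs, the sample means of the first machines are independent, each with a density within $o(1/m)$ in $L^1$ of
$$\frac{\varphi_\mu+\varphi_{\mu'}-h}{1+\epsilon}.$$
This function is symmetric in the two pairs.

Condition on machine $i$ belonging to cluster 1. Reveal to the center all data sets, and the two pairs in random order. Up to total variation distance $o(1)$, only the sample mean of machine $i$ carries information about which pair is real. Every test therefore errs with probability at least $\Phi(-\sqrt{w^2+2r^2}/2)-o(1)$.

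An estimate within $w/3$ of $\mu$ would identify the real pair. Average over $i$ and use the concentration of $|S_1^*|$. The resulting bound exceeds $0.4$ in case (i), where $w\le1/4$ and $r\to0$. It is $\Omega(1)$ in case (ii). ∎

## C Proof of Theorem 5.6

Fix a cluster $A=S_j^*$ of size $N$. Call every other machine an *outsider*. For $i\in A$, write $x_i^b=\mu+z_i^b$ with $\mu=\sqrt{n_0}\,\nabla F^j(0)/\sigma$. Given the distributions, the $z_i^b$ are independent and centered. By Bernstein's inequality, they have sub-exponential norm $O(1)$ in every direction.

Since $n_0\ge n/12$, myopia lets us write $\mu=c+rg/\sqrt d$, with $g$ independent of $c$ and the outsiders' first messages. The hypotheses force $m$ to be large. Each event below fails with probability $O(m^{-10})$, which permits union bounds over clusters, candidates, machines and steps.

### C.1 Concentration and candidates

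**Lemma C.1.** *With probability $1-O(m^{-10})$, the following hold for $b=1,2$ and an absolute constant $C_1$.*

*(a) $\max_i\|z_i^b\|\le D_0:=C_1\ell\sqrt d$ and $\|\sum_Az_i^b\|\le C_1\ell\sqrt{Nd}$.*

*(b) $\|\sum_Az_i^1z_i^{2\top}\|=\tilde O(\sqrt{Nd})$ and $\|\sum_Az_i^1z_i^{1\top}\|=O(N)$.*

*(c) For every unit vector $v$, $\sum_A\langle v,z_i^b\rangle^2\,\mathbf 1\{|\langle v,z_i^b\rangle|\ge C_1\ell\}=\tilde O(d)$.*

*Proof.* Part (a) follows coordinate by coordinate. Part (b) is the matrix Bernstein inequality after truncation at $D_0$, using $N\ge d\ell^C$.

For (c), we use a decoupling argument in the style of Adamczak et al. (2010). Write $z_I=\sum_{i\in I}z_i^b$ and $M_h=\max_{|I|\le h}\|z_I\|$. Condition on $z_{I'}$ and apply Bernstein's inequality. A union bound gives $\langle z_I,z_{I'}\rangle\le O(h\ell)\|z_{I'}\|$ for all $h$ and all disjoint $I,I'$ of size at most $h$.

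Averaging over random splits of a set gives $M_h^2\le hD_0^2+O(h\ell)M_h$. Hence $M_h\le\sqrt hD_0+O(h\ell)$. If $h$ indices have $\langle v,z_i^b\rangle\ge y\ge C_1\ell$, then $hy\le M_h$, so $h\le4D_0^2/y^2$. Sum over dyadic $y\le D_0$ and both signs. ∎

**Lemma C.2** (Diakonikolas et al., 2020, main theorem). *Let $0<p'<1/2$. Suppose that a $p'$ fraction of the input points has empirical covariance at most $I$ and empirical mean within distance $1$ of $\mu$. A polynomial-time algorithm returns $O(p'^{-2})$ vectors, one of which is within $O(\log(1/p')/\sqrt{p'})$ of $\mu$.*

Algorithm 2 applies this with $p'=p/3$, after rescaling by a constant. By Lemma C.1, some $a^*\in\mathcal L$ has $\|a^*-\mu\|=O(\ell/\sqrt p)$.

For $i\in A$, the noise $z_i^3$ is independent of $\mathcal L$. So $\langle z_i^3,a-a^*\rangle\le O(\ell)\|a-a^*\|$ for all $a\in\mathcal L$. The nearest candidate $a=a(i)$ satisfies
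$$\|a-\mu\|^2-\|a^*-\mu\|^2\le2\langle z_i^3,a-a^*\rangle.$$
It follows that $\|a-\mu\|\le\|a^*-\mu\|+O(\ell)\le r/100$.

### C.2 Screening

Fix a candidate $a$ with $\|a-\mu\|\le r/100$. All of $A$ passes the initial norm test.

By Lemma C.1(c), the total score of $A$ is $\tilde O(d)$ in every direction. Each deletion therefore hits $A$ with conditional probability $\tilde O(d/\Gamma)$. There are at most $m$ deletions. The supermartingale used for (6) shows that $\tilde O(md/\Gamma)=\tilde O(\sqrt{pmd})$ members of $A$ are deleted.

Let $S=S_a$ be the final set, so that $|S|\ge pm/2$. We bound the contribution of deleted members by Lemma C.1(c), and that of all members by parts (a) and (b). This gives some $E=\tilde O(\Gamma)$, with $E\ge\Gamma$, such that for every unit vector $v$ and $b=1,2$,
$$\Big|\sum_{S\cap A}\langle v,z_i^1\rangle\langle v,z_i^2\rangle\Big|\le E,\qquad\Big|\sum_{S\cap A}\langle v,z_i^b\rangle\Big|\le E/r.\tag{10}$$
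Note that $E/r^2=\tilde O(\sqrt{pmd})\le pm/\ell$.

Let $u=g/\|g\|$. By myopia, every outsider satisfies $|\langle u,x_i^b-c\rangle|\le O(\sqrt{\ell/d})\,\|x_i^b-c\|$. Also $\|\mu-c\|\in[0.99r,1.01r]$. An outsider that passes the norm test has $\|x_i^b-c\|\le C_0\ell\sqrt d+3r$, so its projection is at most $r/100$ in absolute value. Thus every outsider in $S$ has
$$-1.02r\le\langle u,x_i^b-\mu\rangle\le-0.98r,\qquad b=1,2.\tag{11}$$

Let $h$ be the number of outsiders in $S$. By (10), (11) and the stopping rule for $W_S(a)$,
$$0.9hr^2-O(E)\le u^\top W_S(a)u\le\lambda_{\max}(W_S(a))\le|S|r^2/100+\Gamma.$$
Hence $h\le|S|/50$. Then (10) and (11) give $|\langle u,\bar x_S-\mu\rangle|\le0.03r$, and therefore
$$u^\top W_S(\bar x_S)u\ge0.9hr^2-O(E).$$

Let $v$ be the top eigenvector computed for $W_S(\bar x_S)$. The function $y\mapsto v^\top W_S(y)v$ is minimized at $\bar x_S$. For outsiders, use $\langle v,x-\mu\rangle^2\le2\langle v,x-a\rangle^2+2(r/100)^2$. The stopping rule and (10) then give
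$$v^\top W_S(\bar x_S)v\le v^\top W_S(\mu)v\le E+0.03hr^2+\Gamma.$$
Comparing the last two displays yields $h=O(E/r^2)=\tilde O(\sqrt{pmd})$. This proves (a).

### C.3 One-step analysis

We use the following deterministic bound of Yin et al. (2018). Suppose that all but a $\beta$ fraction of a list of numbers lie within $s_0$ of a target, and that their average lies within $t_0$ of it. Then the $\beta$-trimmed mean is within $(t_0+3\beta s_0)/(1-2\beta)$ of the target.

Fix a step $t$ and put $n_1=\lfloor n/(2T)\rfloor$. The fresh data are independent of $S$ and of the iterate $\theta^{(t)}$. So Lemma C.1 applies to the gradient errors of $S\cap A$, multiplied by $\sqrt{n_1}/\sigma$.

For a unit vector $v$, set aside the outsiders and the $\tilde O(d)$ members whose scaled error along $v$ exceeds $C_1\ell$. These form at most a $\beta\le1/4$ fraction of $S$. For the rest, Lemma C.1(a) and (c) allow $s_0=C_1\ell$ and $t_0=\tilde O(\sqrt{d/(pm)})$. Hence, simultaneously for all unit vectors $v$,
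$$\big|\operatorname{trmean}_\beta\{\langle v,G_i\rangle\}-\langle v,\nabla F^j(\theta^{(t)})\rangle\big|\le\varepsilon:=\tilde O\big(\sigma\sqrt{d/(pmn_1)}\big).$$
The aggregated gradient thus has error at most $\varepsilon'$, where $\varepsilon'=\sqrt d\,\varepsilon$ for Option I and $\varepsilon'=2\varepsilon$ for Option II.

The exact projected gradient step fixes $\theta_j^*$ and is a $(1-\lambda_F/L_F)$-contraction. Therefore
$$\|\theta^{(t+1)}-\theta_j^*\|\le\Big(1-\frac{\lambda_F}{L_F}\Big)\|\theta^{(t)}-\theta_j^*\|+\frac{\varepsilon'}{L_F}.$$
Iterating gives the error bounds in (b) and (c). There are $O(p^{-2})$ groups, each with at most $m$ deletions, so Option I runs in polynomial time. ∎
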